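# Optimal Label Placement against Data Poisoning in Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. showed that flipping two or three randomly placed labels can ruin label propagation. We ask how many flips the method can withstand when the victim chooses which $k$ of the $n$ nodes to label. On every graph with polynomially bounded weight ratios, some choice forces the attacker to corrupt $k/(\log n)^{O(1/\epsilon)}$ labels in order to dictate an $\epsilon$ fraction of the predictions. No spectral gap or data model is needed, and the same choice satisfies an accuracy guarantee. We also prove that the exponent $1/\epsilon$ is necessary: there are Gaussian-kernel datasets on which, whichever $k$ nodes are labeled, $k/(\log n)^{\Omega(1/\epsilon)}$ of them dictate an $\epsilon$ fraction of the predictions.

## 1 Introduction

Graph-based semi-supervised learning (G-SSL) spreads a few labels over a similarity graph, so a single label may decide many predictions. Liu, Si, Zhu, Li and Hsieh [1] turned this into a poisoning attack on label propagation [2]. Their toy example shows one labeled node deciding a whole region, and in their MNIST experiment a handful of flips brings the accuracy down to chance.

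In those experiments the labeled nodes are drawn at random. Often, however, the learner sees the graph first and then decides what to label. Can it always spread the influence so that no small group of labels matters? Or are some datasets fragile wherever the labels go?

Among $k$ labels, the $\lceil\epsilon k\rceil$ most influential always carry an $\epsilon$ fraction of the influence. We determine how close one can get to this limit in the worst case. Our contributions are:

- **A placement for every connected graph.** It loses a factor $\ell^{O(1/\epsilon)}$, where $\ell=O(\log n)$ for polynomially bounded weight ratios. It protects against both the $\ell_0$ and the $\ell_2$ label attacks of [1] when labels are bounded.
- **An accuracy guarantee for the same placement.** Its average prediction variance is at most a constant times the smallest maximum variance achievable with $k/32$ labels.
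- **A matching lower bound.** For each small fixed $\epsilon$, the worst-case loss is $(\log n)^{\Theta(1/\epsilon)}$. In particular, no fixed power of $\log n$ works for all $\epsilon$.

As in [1], the learner is called the victim. The attacker moves second and knows everything.

## 2 Related Work

The attacks of [1] take the labeled set as given. Franci et al. [3] rank labels by a one-step measure of influence and find experimentally that rechecking the top ones is a useful defense. Gosch et al. [4] certify graph neural networks against poisoning, and Thorpe and Wang [5] certify label propagation on random geometric graphs against perturbed features. The literature on label selection [6, 7, 8] does choose the labeled set, but it optimizes accuracy. Section 3.2 shows that the most accurate set can be the most fragile one.

The closest result we know is by Benjamini and Yadin [9, Theorem 10], who study influence under the name of harmonic measure. On a regular graph with spectral gap $g$, any $\delta$ fraction of any labeled set carries an $O(\delta\log(1/\delta)/g)$ fraction of the influence. They also show that a uniform guarantee for all sets requires expansion. The factor $1/g$ is polynomial in $n$ on low-dimensional grids, and it is large when the data have well-separated clusters. By choosing the set, we replace it with a polylogarithm and drop regularity.

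Our construction borrows several tools:

- Log-determinant designs go back to Kiefer and Wolfowitz [10].
- Our threshold choice is a region-growing argument in the style of Leighton and Rao [11].
- We use known properties of random spanning forests [12, 13, 14] and their negative association [15]. Forest roots were proposed for sampling graph signals in [16].

## 3 Label Placement against Data Poisoning

### 3.1 Problem setting

Let $S$ be the symmetric nonnegative weight matrix of a connected graph on $V$, with $|V|=n$. We discard its diagonal and write $L=D-S$ for the Laplacian. The random walk jumps from $u$ to $v$ at rate $S_{uv}$.

For a nonempty labeled set $T$, let $K_T(u,j)$ be the probability that the walk from $u$ first hits $T$ at $j$. Label propagation predicts $\hat y=K_Ty_T$. The unlabeled rows of $K_T$ form the matrix $K=(D_{uu}-S_{uu})^{-1}S_{ul}$ of [1]. We use four notions.

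- **Influence.** The influence of $j\in T$ is $w_T(j)=\sum_{u\in V}K_T(u,j)$. Influences sum to $n$. For $B\subseteq T$, we write $w_T(B)$ and $K_T(u,B)$ for the sums over $j\in B$.
- **Control.** A set $B$ *controls* $u$ if $K_T(u,B)>1/2$. With $\pm1$ labels, an attacker holding $B$ can then choose the sign of $\hat y_u$, whatever the other labels are. A set $B$ controls at most $2w_T(B)$ nodes.
- **Accuracy.** The effective resistance $R(v,T)$ is the prediction variance in the Gaussian field model of [2]. It is also the best constant in $(\hat y_v-y_v)^2\le R(v,T)\,y^\top Ly$. We put $R_s^*=\min_{1\le|T|\le s}\max_vR(v,T)$.
- **Number of scales.** Let $\Delta$ be the largest weighted degree and $R_{\max}$ the largest resistance between two nodes. Put
$$\rho=\Delta R_{\max}\ge1,\qquad \ell=2+\log_2\rho .$$

Unweighted graphs have $\rho\le n^2$. The Gaussian kernel $S_{uv}=\exp(-\gamma\|x_u-x_v\|^2)$ has $\rho\le n^2e^{\gamma\xi^2}$, where $\xi$ is the length of the longest edge of the Euclidean minimum spanning tree.

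### 3.2 Toy example

Consider a star, and let $1\ll k\ll n$.

With unit weights, minimizing the maximum variance requires labeling the center, which then controls every unlabeled node. Labeling $k$ leaves instead equalizes the influences and raises the variance only from $1$ to $1+1/k$.

Now give $n/k$ of the leaves weight $2k$. With probability about $1/e$, a uniformly random labeled set contains exactly one of these leaves and misses the center. That leaf controls every unlabeled node, so random placement can fail completely.

Finally, give leaf $i$ weight $3^{-i}$. For every $T$, either the center or the heaviest labeled leaf controls all unlabeled nodes. Here $\ell=\Theta(n)$, so some dependence on $\ell$ is unavoidable.

### 3.3 A continuous relaxation

We replace $T$ by a nonzero vector $q\ge0$ and kill the walk at rate $q_j$ while it is at $j$. Its Green function is $G_q=(L+\operatorname{diag}q)^{-1}$. Starting from $u$, the walk dies at $j$ with probability $G_q(u,j)q_j$, and it reaches $j$ alive with probability $G_q(u,j)/G_q(j,j)$.

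Call $q$ *$(M,\eta)$-balanced* if there are sets $U_j\subseteq V$ such that
$$
\sum_{u\in U_j}\frac{G_q(u,j)}{G_q(j,j)}\le M\quad\text{for all }j,
\qquad
\sum_j\sum_{u\notin U_j}G_q(u,j)q_j\le\eta n. \tag{1}
$$

To turn $q$ into labels, draw a rooted spanning forest with probability proportional to $\prod_{\text{edges }e}S_e\prod_{\text{roots }j}q_j$. One forest gives control of each root's expected influence. Adding a second forest also gives control of the second moment of the part coming from $U_j$.

**Lemma 1 (Rounding).** *Let $q$ be $(M,\eta)$-balanced, and let $T$ be the union of the root sets of two independent forests. For all $v\in V$ and $\lambda>0$,*
$$
\mathbb E|T|\le2\sum_jq_jG_q(j,j),\qquad \mathbb E R(v,T)\le G_q(v,v),
$$
$$
\mathbb E\sum_{j\in T}(w_T(j)-\lambda)_+\le2(\eta+M/\lambda)\,n .
$$

The proof is in Appendix A.

### 3.4 The victim's task

Different parts of the graph may need labels at different resistance scales. A strongly attached label can capture walks that were meant for weakly attached ones. Algorithm 1 therefore works from large resistance to small. It retires a region once most walks from that region die before reaching the nodes still under consideration.

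Let $\operatorname{Design}(q,A,r)$ maximize the concave function
$$\log\det\big(L+\operatorname{diag}(q+\kappa)\big)-r\|\kappa\|_1$$
over $\kappa\ge0$ supported on $A$. Given $k$ and $\epsilon$, set
$$
s=\lfloor k/32\rfloor,\qquad\beta=\epsilon/32,\qquad m=\lceil\log_2\rho\rceil+4,
$$
$$
J=(m+1)^{1/\beta},\qquad\Lambda=2mJ/\beta,\qquad M_0=m\Lambda n/s .
$$

**Algorithm 1: Robust label placement**

1. Start from $r_0=2R_{\max}$. Halve $r_0$ as long as the halved value $r$ satisfies $r\|\operatorname{Design}(0,V,r)\|_1\le2s$. Put $A_0=V$ and $q^{(-1)}=0$.
2. For $a=0,\dots,m-1$, put $r_a=r_0\Lambda^{-a}$ and $t_a=M_0r_a$, and do the following.
   - *Design.* Compute $\bar\kappa=\operatorname{Design}(q^{(a-1)},A_a,r_a)$.
   - *Thin.* If $a=0$, put $\kappa^{(0)}=\bar\kappa$. Otherwise let $\kappa^{(a)}$ minimize the convex function $\mathbf 1_{A_a}^\top G_{q^{(a-1)}+\kappa}\mathbf 1_{A_a}+t_a^2\|\kappa\|_1$ over $0\le\kappa\le\bar\kappa$.
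   - *Update.* Put $q^{(a)}=q^{(a-1)}+\kappa^{(a)}$, $G_a=G_{q^{(a)}}$ and $\phi_a=G_a\mathbf 1_{A_a}$.
   - *Retire.* Choose $\theta_a\in[2t_a,2Jt_a]$ so that $F_a=\{u\in A_a:\phi_a(u)\le\theta_a\}$ satisfies
   $$\sum_{u\in F_a}\phi_a(u)/\theta_a\le\beta\,(|F_a|+n/m).\tag{2}$$
   Put $A_{a+1}=A_a\setminus F_a$.
3. Round $q=q^{(m-1)}$ as in Lemma 1 and return $T$.

**Theorem 1 (Robust placement).** *Let $32\le k\le n$ and $0<\epsilon<1$. On every connected graph, with probability at least $1/4$, Algorithm 1 returns a set $T$ with $|T|\le k$ such that*
$$
\sum_{j\in T}\Big(w_T(j)-\ell^{220/\epsilon}\,\frac nk\Big)_+\le\epsilon n
\qquad\text{and}\qquad
\frac1n\sum_vR(v,T)\le16\,R^*_{\lfloor k/32\rfloor}.
$$

The proof is in Appendix B. The theorem applies to both tasks of [1].

**Regression.** Jensen's inequality gives $\|K_T\delta\|_2^2\le\sum_jw_T(j)\delta_j^2$. Hence every label perturbation $\delta$ satisfies
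$$
\frac1n\|K_T\delta\|_2^2\le\frac{\ell^{220/\epsilon}}{k}\|\delta\|_2^2+\epsilon\|\delta\|_\infty^2 .
$$

**Classification.** Every $B\subseteq T$ has $w_T(B)\le(|B|\ell^{220/\epsilon}/k+\epsilon)n$. Flipping $B$ changes the sign of at most $2w_T(B)/\tau$ predictions with margin $|\hat y_u|\ge\tau$. Applying the theorem with $\epsilon/4$ gives a placement on which controlling $\epsilon n$ nodes requires
$$|B|\ge\frac{\epsilon k}{4\,\ell^{880/\epsilon}}=\frac{k}{\ell^{O(1/\epsilon)}}.\tag{3}$$

### 3.5 The attacker's task

The exponent $1/\epsilon$ enters through the choice of threshold in (2). The next theorem shows that no placement rule avoids it.

**Theorem 2 (Matching attack).** *Fix $0<\epsilon\le1/360$ and $\gamma>0$. For infinitely many $n$, there are a budget $k$ and points $x_1,\dots,x_n\in\mathbb R^n$ whose Gaussian-kernel graph has $\rho\le n^2$ and the following property. Every nonempty $T$ with $|T|\le k$ contains a set $B$ of size*
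$$|B|\le\frac{k}{(\log n)^{1/(1100\epsilon)}}$$
*that controls at least $\epsilon n$ unlabeled nodes.*

The proof is in Appendix C. These graphs have $\ell=O(\log n)$, so Theorem 2 matches (3) up to the constant in the exponent.

The set $B$ does not depend on the label values. For any ground truth, either setting $B$ to $+1$ or setting it to $-1$ causes at least $\epsilon n/2$ errors.

The theorem also limits protection against an $\ell_2$ attack with no bound on individual entries. Testing on $\mathbf 1_B$ gives $\|K\|_{\rm op}^2\ge\epsilon n/(4|B|)$. Since $\epsilon$ can be arbitrarily small, no placement rule guarantees $\|K\|_{\rm op}^2\le(\log n)^{O(1)}n/k$ on all graphs with $\rho\le n^2$.

## 4 Conclusion

On graphs with $\rho\le n^{O(1)}$, a victim who places $k$ labels can withstand $k/(\log n)^{\Theta(1/\epsilon)}$ corruptions in the worst case before losing control of an $\epsilon$ fraction of the nodes. The result is asymptotic: the constants are far too large for practical certificates, and we assume exact solutions of the convex programs. The hard instances are weighted and high-dimensional. It would be interesting to know whether the loss is smaller for unweighted graphs or in fixed dimension.

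## A Proof of the Rounding Lemma

Add a new node and join it to each $j$ with weight $q_j$. The random forest is the weighted random spanning tree of this graph with the new node deleted. Its root set $Y$ consists of the tree neighbors of the new node. We use two known facts.

- By Wilson's algorithm [12, 14], $u$ belongs to the tree rooted at $j$ with probability $G_q(u,j)q_j$. Given $Y$, this probability is $K_Y(u,j)$ for $j\in Y$.
- In a weighted random spanning tree, the indicator of an edge is nonpositively correlated with every increasing function of the other edges [15].

The first fact gives
$$
\mathbb E\big[K_{Y\cup\{j\}}(u,j)\,\mathbf 1_{j\in Y}\big]=G_q(u,j)q_j,\qquad
\mathbb P(j\in Y)=G_q(j,j)q_j. \tag{4}
$$
This proves the bound on $\mathbb E|T|$.

**Resistance.** Write $L[X]$ for the principal submatrix on $X$, and $Q=\operatorname{diag}q$. The matrix-tree theorem gives
$$\mathbb P(Y=X)=\frac{\det L[V\setminus X]\prod_{j\in X}q_j}{\det(L+Q)}.$$
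For $v\notin X\ne\emptyset$ we have $R(v,X)=\det L[V\setminus(X\cup\{v\})]/\det L[V\setminus X]$. Multiply and sum over $X$, adding the nonnegative term for $X=\emptyset$:
$$
\mathbb ER(v,Y)\le\frac{\sum_{X\not\ni v}\det L[V\setminus(X\cup\{v\})]\prod_{j\in X}q_j}{\det(L+Q)}
=\frac{\det(L+Q)[V\setminus\{v\}]}{\det(L+Q)}=G_q(v,v).
$$
Finally, $R(v,T)\le R(v,Y)$.

**Influence.** Define
$$
f_j(X)=\sum_{u\in U_j}K_{X\cup\{j\}}(u,j),\qquad g_j(X)=\sum_{u\notin U_j}K_{X\cup\{j\}}(u,j).
$$
Both are decreasing functions of $X\setminus\{j\}$. If $q_j>0$, the second fact together with (4) and (1) gives
$$\mathbb Ef_j(Y)\le\mathbb E[f_j(Y)\mid j\in Y]\le M.$$
Write $T=Y\cup Y'$. Since $(x-\lambda)_+\le x^2/\lambda$, each $j\in Y$ satisfies
$$
(w_T(j)-\lambda)_+\le g_j(T)+\frac{f_j(T)^2}{\lambda}\le g_j(Y)+\frac{f_j(Y)f_j(Y')}{\lambda}.
$$
Sum over $j\in Y$ and take expectations. The first terms contribute at most $\eta n$, by (4) and (1). The second terms contribute at most $nM/\lambda$, because $Y'$ is independent of $Y$ and $\sum_{j\in Y}f_j(Y)\le n$. The same bounds hold for $j\in Y'$. ∎

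## B Proof of the Placement Guarantee

We use three standard properties of the killed walk.

- **(G1)** $G_q$ is symmetric, and $G_qq=\mathbf 1$.
- **(G2)** The entries of $G_q$, and the probabilities of reaching a given set alive, are nonincreasing in $q$.
- **(G3)** Let $\phi=G_q\mathbf 1_A$ with $A\neq\emptyset$. Then $\phi$ attains its maximum on $A$. The walk from $u$ reaches $\{\phi\ge\theta\}$ alive with probability at most $\phi(u)/\theta$.

Property (G3) follows from the strong Markov property, since $\phi(u)$ is the expected time spent in $A$.

The design objective tends to $-\infty$ as $\|\kappa\|_1\to\infty$, so it has a maximizer. At stage $0$ the maximizer is nonzero because $\det L=0$. At stage $a$, write $\bar G=G_{q^{(a-1)}+\bar\kappa}$. The partial derivatives of the design objective are $\bar G(v,v)-r_a$, so
$$\bar G(v,v)\le r_a\ \text{ on }A_a,\quad\text{with equality if }\bar\kappa_v>0.\tag{5}$$
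For $a\ge1$, the partial derivatives of the thinning objective are $t_a^2-\phi_a(j)^2$, so
$$
\kappa^{(a)}_j>0\Rightarrow\phi_a(j)\ge t_a,\qquad
\kappa^{(a)}_j<\bar\kappa_j\Rightarrow\phi_a(j)\le t_a.\tag{6}
$$

**Lemma 2 (Initialization).** *Step 1 ends with $r_0\|\kappa^{(0)}\|_1\le2s$ and $r_0\le4R_s^*$.*

*Proof.* Let $\kappa=\operatorname{Design}(0,V,r)$ and $Q=\operatorname{diag}\kappa$, and let $T^*$ attain $R_s^*$. Block inversion gives $G_\kappa=G'+P$, where $G'$ is the inverse of $(L+Q)[V\setminus T^*]$ padded with zeros, and $P\succeq0$ has rank at most $s$.

We have $G'(v,v)\le R(v,T^*)\le R_s^*$ and $Q^{1/2}PQ^{1/2}\preceq Q^{1/2}G_\kappa Q^{1/2}\preceq I$. By (5),
$$r\|\kappa\|_1=\operatorname{tr}(QG_\kappa)\le s+R_s^*\|\kappa\|_1 .$$
Thus $r\|\kappa\|_1\le2s$ whenever $r\ge2R_s^*$, including at the starting value.

On the other hand, $1/(\Delta+\kappa_v)\le G_\kappa(v,v)\le r$ gives $r\|\kappa\|_1\ge n(1-r\Delta)$. This exceeds $2s$ for small $r$. So the halving stops, and it stops with $r_0/2<2R_s^*$. ∎

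**Lemma 3 (Threshold).** *A threshold satisfying (2) exists.*

*Proof.* Let
$$N(\theta)=\frac nm+\sum_{u\in A_a}\Big(1-\frac{\phi_a(u)}\theta\Big)_+ .$$
This function is continuous. Except at finitely many points, $\theta N'(\theta)$ equals the left side of (2) at threshold $\theta$. The right side of (2) is at least $\beta N(\theta)$. If (2) failed throughout $[2t_a,2Jt_a]$, integration would give
$$N(2Jt_a)>J^\beta N(2t_a)\ge(m+1)n/m.$$
But $N\le n+n/m$. ∎

**Lemma 4 (One stage).** *For each $a$:*

1. *If $\kappa_j^{(a)}>0$, then $G_a(j,j)\ge r_a$.*
2. *$\sum_{j\in A_{a+1}}\kappa^{(a)}_j\le n/\theta_a$. If $a\ge1$, also $\|\kappa^{(a)}\|_1\le n/t_a$.*
3. *$G_a(v,v)\le2r_a$ for all $v\in A_{a+1}$.*

*Moreover, $A_m=\emptyset$.*

*Proof.* Part 1 follows from (5) and $G_a\ge\bar G$.

By (G1), $\sum_jq_j^{(a)}\phi_a(j)=|A_a|\le n$. Part 2 follows from this, the definition of $A_{a+1}$, and (6).

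For $a=0$, part 3 is (5). For $a\ge1$, use the resolvent identity
$$G_a(v,v)-\bar G(v,v)=\sum_j\bar G(v,j)\,(\bar\kappa_j-\kappa^{(a)}_j)\,G_a(j,v).$$
Every nonzero term has $\phi_a(j)\le t_a$ by (6), whereas $\phi_a(v)>2t_a$. By (G3), the walk from $j$ reaches $v$ alive with probability at most $1/2$, so $G_a(j,v)\le G_a(v,v)/2$. Also $\sum_j\bar G(v,j)\bar\kappa_j\le1$ by (G1). Hence $G_a(v,v)\le2\bar G(v,v)\le2r_a$.

Finally, take $a=m-1$, so that $r_a\le2R_{\max}2^{-(m-1)}\le1/(4\Delta)$. Suppose $A_m\ne\emptyset$. By (G3), some global maximizer $v$ of $\phi_a$ lies in $A_a$, and hence in $A_m$. Since $(L\phi_a)(v)\ge0$, we have $q_v^{(a)}\phi_a(v)\le1$. Part 3 gives $1/(\Delta+q^{(a)}_v)\le2r_a$, so $q_v^{(a)}\ge1/(4r_a)$. Therefore $\phi_a(v)\le4r_a\le\theta_a$, contradicting $v\in A_m$. ∎

The sets $F_0,\dots,F_{m-1}$ therefore partition $V$.

**Lemma 5 (Balance).** *The final vector $q$ is $(2JM_0,3\beta)$-balanced, and $\sum_jq_jG_q(j,j)\le4s$.*

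*Proof.* For $j\in F_b$, put $U_j=A_b$ if $\kappa_j^{(b)}>0$, and $U_j=\emptyset$ otherwise. In the first case, (G2) and Lemma 4(1) give
$$
\sum_{u\in U_j}\frac{G_q(u,j)}{G_q(j,j)}\le\frac{\phi_b(j)}{G_b(j,j)}\le\frac{\theta_b}{r_b}\le2JM_0 .
$$

To bound the second sum in (1), consider $u\in F_a$ and $j\in F_b$ with $u\notin U_j$. There are two cases.

*Case $b>a$.* Here $j\in A_{a+1}$. For fixed $u$, these terms sum to at most the probability of reaching $A_{a+1}$ alive. By (G2) and (G3), that probability is at most $\phi_a(u)/\theta_a$. Summing (2) over the stages bounds the total by $2\beta n$.

*Case $b\le a$.* Here $u\in A_b$, so $\kappa_j^{(b)}=0$ and $q_j=\sum_{c<b}\kappa_j^{(c)}$. For each $c<b$, both $u$ and $j$ lie in $A_{c+1}$. These terms therefore total at most
$$\sum_c\sum_{j\in A_{c+1}}\kappa_j^{(c)}\,(G_q\mathbf 1_{A_{c+1}})(j).\tag{7}$$
For each stage $i$, we have $G_i\mathbf 1_{F_i}\le\phi_i\le\theta_i$ on $F_i$. By (G3) and (G2), $G_q\mathbf 1_{F_i}\le\theta_i$ everywhere. Consequently
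$$G_q\mathbf 1_{A_{c+1}}\le\sum_{i>c}\theta_i\le4Jt_c/\Lambda.$$
Lemma 4(2) now bounds (7) by $2mJn/\Lambda=\beta n$. This proves balance.

For $a\ge1$, the vector $\kappa^{(a)}$ is supported on $A_a$, where $G_q(j,j)\le2r_{a-1}$ by Lemma 4(3). Thus
$$
\sum_jq_jG_q(j,j)\le r_0\|\kappa^{(0)}\|_1+\sum_{a\ge1}\frac{2r_{a-1}n}{t_a}
\le2s+\frac{2m\Lambda n}{M_0}=4s.\qquad∎
$$

**Proof of Theorem 1.** Apply Lemma 1 with $\lambda=2JM_0/\beta$. By (5) and (G2), $G_q(v,v)\le r_0$ for all $v$. Lemmas 2 and 5 give
$$
\mathbb E|T|\le8s,\qquad
\mathbb E\sum_{j\in T}(w_T(j)-\lambda)_+\le8\beta n,\qquad
\mathbb E\,\frac1n\sum_vR(v,T)\le4R_s^* .
$$
By Markov's inequality, with probability at least $1/4$ all three quantities are at most four times these bounds. This gives $|T|\le k$, excess influence at most $\epsilon n$, and average resistance at most $16R_s^*$.

It remains to bound $\lambda$. Using $s\ge k/64$, $m+1\le\ell^3$ and $1/\epsilon\le2^{1/\epsilon}$,
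$$
\lambda=\frac{4J^2m^2n}{\beta^2s}\le2^{18}\epsilon^{-2}\ell^{6+192/\epsilon}\,\frac nk\le\ell^{220/\epsilon}\,\frac nk.\qquad∎
$$

## C Proof of the Lower Bound

We first build a weighted graph and then realize it with a Gaussian kernel. The graph is a nest of gadgets with two properties. A walk from the root of a gadget that contains a label usually ends at one of a few labels. Also, along each path leading to such a root, about an $\epsilon$ fraction of the nodes passed so far are close enough to be controlled by those labels.

### C.1 Construction

Let $b=\lfloor1/(8\epsilon)\rfloor\ge45$, and let $h$ be an integer that is large in terms of $b$. Put
$$
Z=2^h,\qquad H=15h,\qquad\mu=1-1/b,\qquad p=\mu^H,\qquad d=\lceil1/p\rceil,
$$
$$
W_*=(b^HZ)^{d+2},\qquad\nu=W_*^{2d},\qquad\sigma_i=W_*^{-2i},\qquad k=W_*/(4b).
$$
Since $1/p\le e^{15h/(b-1)}\le\sqrt Z$, we may assume $Z\ge20(d+1)$ and $Z\ge60$.

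A *gadget* of depth $i$ and size $W$ has the following parts, where $\sigma=\sigma_i$.

- **Spine.** This is a path $z_0,z_1,\dots,z_Z$ with edge weights $\sigma Z^{-2}$. We call $z_0$ the *root* and the other nodes *hubs*.
- **Arms.** Each hub carries $N$ arms, where $N=W/Z$ if $i=0$ and $N=pW/Z$ otherwise. An arm is a pendant path of $\nu$ new nodes. Its edge to the hub has weight $\sigma/N$, and its other edges have weight $\nu\sigma/N$.
- **Links**, if $i\ge1$. Each hub $z$ has its own path $z,v_1,\dots,v_H,v_{H+1}=z_0$. Along this path, $v_t$ lies at resistance $\pi_t=(4/3)^t/(20\sigma)$ from $z$.
- **Children**, if $i\ge1$. For $1\le t\le H$, each $v_t$ is the root of a gadget of depth $i-1$ and size $W_t=\mu^{H-t}W/(bZ)$.

Summing a geometric series gives
$$N+W_1+\dots+W_t=bW_t.\tag{8}$$
At $t=H$ this equals $W/Z$. So a gadget of size $W$ contains exactly $W$ arms, counting those of its descendants.

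Our graph is the gadget of depth $d$ and size $W_*$. All sizes are integers, because each level divides by a divisor of $b^HZ$. There are at most $2(ZH)^d$ gadgets, so at most $4Z(ZH)^d\le W_*/Z$ nodes lie outside arms. Hence $\nu W_*\le n\le2\nu W_*$.

We record three estimates for a gadget at scale $\sigma$.

- Every link edge has weight at most $45\sigma$.
- The last edge of a link has weight $60\sigma(3/4)^H\le60\sigma Z^{-6}\le\sigma Z^{-5}$.
- Every node of its own spine, arms and links is within resistance $(Z^3+2N+2^H)/\sigma\le4W_*/\sigma$ of its root.

Summing the last estimate over depths gives $R_{\max}\le16W_*^{2d+1}$. Also $\Delta\le2\nu$, so $\rho\le32W_*^{4d+1}<n^2$.

### C.2 The attack

Fix a nonempty $T$ with $|T|\le k$. A gadget or an arm is *marked* if it contains a node of $T$. The *gate* of a marked arm is its labeled node nearest to the hub. A hub is *dense* if at least $N/Z$ of its $N$ arms are marked.

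Let $B$ consist of:

- all labeled nodes outside arms;
- all gates at hubs that are not dense;
- in each gadget, all gates at its first dense hub, if it has one.

A gadget contributes at most $2N$ gates from its own $ZN$ arms. Therefore
$$|B|\le3W_*/Z=12bk/Z.\tag{9}$$
Write $f(v)=K_T(v,B)$. This function is harmonic off $T$. It is constant on each unmarked child, and on an unmarked arm it equals its value at the hub.

**Lemma 6 (Roots are captured).** *The root of every marked gadget has $f\ge3/4$.*

*Proof.* Take a marked gadget of depth $i$. Let $\Omega$ consist of its labeled spine nodes, the gates of its own arms that lie in $B$, and the roots of its marked children. This set is nonempty.

Call the following edges *forbidden*:

1. the two edges joining $z_0$ to the parent's link, if there is a parent;
2. the spine edge $z_gz_{g+1}$, if there is a first dense hub $z_g$ and $g<Z$;
3. in that case, the last edges of the links of $z_{g+1},\dots,z_Z$.

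If a walk from $z_0$ crosses no forbidden edge before hitting $\Omega$, then it meets no label before hitting $\Omega$. The first forbidden crossing must start at $z_0$ for types 1 and 3, and at $z_g$ for type 2.

Before hitting $\Omega$, the walk spends expected time at most $R(x,\Omega)$ at any node $x$. So it jumps from $x$ along an edge $e$ with probability at most $S_eR(x,\Omega)$. We apply this to each type.

1. Since $R(z_0,\Omega)\le4W_*/\sigma_i$, these edges contribute at most $90\sigma_{i+1}\cdot4W_*/\sigma_i=360/W_*\le1/Z$.
2. The hub $z_g$ has at least $N/Z$ edge-disjoint paths to $\Omega$, each of resistance at most $2N/\sigma_i$. Thus $R(z_g,\Omega)\le2Z/\sigma_i$, and this edge contributes at most $2/Z$.
3. Here $R(z_0,\Omega)\le(Z^3+2Z)/\sigma_i\le2Z^3/\sigma_i$. These edges have total weight at most $\sigma_iZ^{-4}$, so they contribute at most $2/Z$.

By the strong Markov property, $f(z_0)\ge(1-5/Z)\min_\Omega f$. Each node of $\Omega$ lies in $B$ or is the root of a marked gadget of depth $i-1$. Induction gives $f(z_0)\ge1-5(i+1)/Z\ge3/4$. ∎

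Call an arm *lost* if it is marked or if $f>1/2$ on it.

**Lemma 7 (Many arms are lost).** *A marked gadget of depth $i$ and size $W$ contains at least $\alpha_iW/b$ lost arms, where $\alpha_i=1-(1-p)^i$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, fix a hub $z$ and its link. Call $v_\tau$ an *anchor* if it is the root of a marked child or if $\tau=H+1$. By Lemma 6, $f\ge3/4$ at anchors. Let $v_t$ be the first anchor.

Unmarked children carry no current. So $f$ is affine in the resistance coordinate between consecutive anchors, and also between $z$ and $v_t$. In particular, $f(v_\tau)\ge3/4$ for all $\tau\ge t$.

Each child with $\tau\ge t$ therefore contains at least $\alpha_{i-1}W_\tau/b$ lost arms. For a marked child this is the induction hypothesis, and in an unmarked child every arm is lost.

The hub and the earlier children contain $P=N+\sum_{\tau<t}W_\tau$ arms. At least $P/b$ of them are lost:

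- If $t\ge2$, then $f(v_{t-1})\ge(\pi_{t-1}/\pi_t)f(v_t)\ge9/16$. All $W_{t-1}$ arms of that child are lost, and $W_{t-1}=P/b$ by (8).
- If $t=1$, then either $z\in B$ or $f$ is harmonic at $z$. The edge $zv_1$ has weight $15\sigma_i$, and $z$ has degree at most $17\sigma_i$. In both cases $f(z)\ge\frac{15}{17}\cdot\frac34>\frac12$, so all $N=P$ arms are lost.

Since $P\ge pW/Z$, this hub and its children contain at least
$$
\frac1b\Big(P+\alpha_{i-1}\Big(\frac WZ-P\Big)\Big)\ge\frac{W}{bZ}\big(p+(1-p)\alpha_{i-1}\big)=\frac{\alpha_iW}{bZ}
$$
lost arms. Sum over the $Z$ hubs. ∎

### C.3 Proof of Theorem 2

The whole graph is marked, and $\alpha_d\ge1-e^{-1}>1/2$. So at least $W_*/(2b)$ arms are lost, of which at most $k=W_*/(4b)$ are marked. The set $B$ therefore controls at least
$$\frac{\nu W_*}{4b}\ge\frac n{8b}\ge\epsilon n$$
unlabeled nodes.

For fixed $b$ we have $\log n=O(d^2h)$ and $d\le2e^{15h/(b-1)}$. Hence $\log n\le e^{40h/b}$ for large $h$. Also $12b\le\sqrt Z$ for large $h$. By (9) and $b\ge1/(9\epsilon)$,
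$$
|B|\le\frac{k}{\sqrt Z}\le\frac{k}{(\log n)^{b\ln2/80}}\le\frac{k}{(\log n)^{1/(1100\epsilon)}} .
$$

It remains to realize the graph with a Gaussian kernel. Add a small positive constant to every off-diagonal weight, keeping the same $B$ for each $T$. There are finitely many sets $T$, and both $K_T$ and $\rho$ are continuous in the weights. So the strict inequalities $f>1/2$ and $\rho<n^2$ persist.

Put $E_{uv}=\log S_{uv}$ for $u\ne v$ and $E_{uu}=0$. For large $\zeta$, the matrix $\zeta I+E/(2\gamma)$ is positive definite, so it is the Gram matrix of some $x_1,\dots,x_n\in\mathbb R^n$. These points satisfy
$$\exp(-\gamma\|x_u-x_v\|^2)=e^{-2\gamma\zeta}S_{uv}\qquad(u\ne v).$$
A common factor in the weights changes neither $K_T$ nor $\rho$. Letting $h\to\infty$ gives infinitely many $n$. ∎
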